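# How Many Training Queries Does a Selectivity Model Need? The Exact Worst-Case Exponent for Independent, Merge-Closed Predicates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Supervised selectivity models are trained until most queries have small q-error, and labeling the training queries dominates their cost. We determine the exponential growth rate of the number of examples required, in the worst case over tables, for a template with $d$ independently drawn predicates. We assume bounded attribute domains and predicate probabilities bounded away from zero. For the upper bound, the predicates on each attribute must also be *merge-closed*: the union of two overlapping predicates is again a predicate. Equalities, ranges, unrestricted IN lists and prefix patterns have this property.

Two entropies $\lambda\le\kappa$, both sums over the attributes, govern the answer for tables of at most $N$ rows. Up to factors $e^{O(\sqrt d\log d)}$, no examples are needed for $N$ below $e^\lambda$, and $\min\{N,e^\kappa\}$ examples are necessary and sufficient for $N$ above it. The exponent is the same for every fixed q-error target and percentile. A linear program attains it, even from sufficiently accurate approximate labels, and adaptively chosen queries with exact labels cannot improve it.

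## 1. INTRODUCTION

A query optimizer needs estimates of intermediate result sizes that are correct up to a small factor. Regression models trained on labeled queries can supply such estimates quickly [6, 10]. Each label, however, must be computed on the data. The cost of the approach therefore depends on how many labels are required.

### 1.1 Training size for supervised models

Dutt, Wang, Narasayya and Chaudhuri [5] studied this cost for a fixed join expression with range and IN filters. Their target is a percentile of the q-error, such as q-error below 10 on 95% of the workload. Having no formula for the training size, they enlarge the training set until cross-validation indicates success, and they economize by using approximate labels. In their experiments the required size grows with the number of joined tables and filters, but varies considerably among expressions of the same dimension.

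We ask what a template and its predicate distributions imply about the training size before any data is seen. The difficulty is that a join result can have arbitrary skew and arbitrary correlation. Its selectivity function need not factor over the attributes, even when the predicates are drawn independently.

### 1.2 Contributions

**A formula for the training size.** Order the values of one attribute, draw a random predicate, and record the first value that satisfies it. Let $\kappa_j$ be the largest entropy of this value over all orders of attribute $j$, and let $\kappa=\sum_j\kappa_j$. Consider independent, merge-closed predicates with bounded domains and probabilities bounded away from zero. For large tables, the worst-case training size is
$$\exp\big(\kappa\pm O(\sqrt d\log d)\big).$$
Theorem 1 also gives the dependence on the table size.

**A learner for approximate labels.** We fit a sparse table to the labels by linear programming and random rounding. For any workload, its error is controlled by a Rényi entropy of the first matching row, maximized over all orders of the rows (Theorem 2).

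**An exact product theorem.** An order on rows can interleave the attributes arbitrarily. We show that for independent, merge-closed predicates, and Rényi orders just below one, a lexicographic order is nevertheless the worst (Theorem 3). This is the main step. For IN lists that include values independently, it holds for all Rényi orders in $(0,1)$, and the resulting error bound depends only polylogarithmically on the domain sizes (Theorem 4).

**A matching lower bound.** For independent predicates under the same boundedness assumptions, we construct hard tables whose size has the same exponent as the training size they force (Theorem 5). The bound also applies to the number of bits in a model.

**Organization.** Section 2 gives background, and Section 3 states the problem and the main theorem. Section 4 presents the learner, Section 5 the product theorem, and Section 6 the lower bound. Section 7 discusses related work and Section 8 concludes.

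## 2. BACKGROUND

The standard learning guarantees for selectivity functions bound additive error in the selectivity fraction [9]. They do not settle the question above. On a skewed table with $N$ rows, most queries can have selectivity fraction of order $1/N$. An additive guarantee must then be that precise, so the resulting training size grows with $N$.

Two other bounds are elementary. One can learn the entire table, at a cost roughly proportional to $N$, or the frequency of every possible row, at a cost roughly proportional to the product of the domain sizes. The quantity $e^\kappa$ can be far smaller than both. If each IN list contains each value with probability $1/2$, then $e^\kappa\le4^d$ for all domain sizes.

Our proofs use the inequalities of Chebyshev, Chernoff, Minkowski and Fano, and Hoeffding's lemma. Entropies use natural logarithms unless bits are specified.

## 3. PROBLEM DESCRIPTION

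### 3.1 Notations

Attribute $j\in[d]$ has a finite domain $X_j$, and $X=\prod_jX_j$. A *table* assigns a multiplicity $w(x)\in\{0,1,2,\dots\}$ to each $x\in X$. It can be a base table or a join result.

A *predicate* is a nonempty set $q_j\subseteq X_j$. A *query* is a product $q=q_1\times\dots\times q_d$, with selectivity $act(q)=\sum_{x\in q}w(x)$. A *workload* $W$ is a distribution on queries. In a *product workload*, the predicates $q_j\sim W_j$ are independent.

A product workload is *$(D,\rho)$-bounded* if every $|X_j|\le D$ and every predicate in the support of $W_j$ has probability at least $\rho$. We call $W_j$ *merge-closed* if its support contains $q\cup q'$ whenever it contains intersecting sets $q$ and $q'$. Examples are:

- any distribution on equalities, on ranges $A\le v$, or on prefix patterns;
- any distribution whose support is all intervals, or all nonempty IN lists;
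- any distribution whose support is all NOT IN lists of length $0,\dots,k$, where $k<|X_j|$.

For a total order $\pi$ on $X$, let $\mathrm{first}_\pi(q)$ be the earliest element of $q$. For $0<\theta\le1$, define
$$P_\pi(x)=\Pr_{q\sim W}[\mathrm{first}_\pi(q)=x],\qquad Z_\theta(W)=\max_\pi\sum_xP_\pi(x)^\theta .$$
The same notation applies to a single attribute. For $v\in S\subseteq X_j$, we also write
$$W_j(v,S)=\Pr[v\in q_j\subseteq S].$$

### 3.2 Problem statement

A model $M$ maps queries to estimates. Its q-error on $q$ is the larger of the two ratios between $\max\{M(q),1\}$ and $\max\{act(q),1\}$. Its *$Q$-loss* is the probability, over $q\sim W$, that the q-error exceeds $Q$.

Fix $Q>1$ and $\delta\in(0,1)$. A learner may know $W$ and $N$, and receives $m$ independent queries from $W$ with their selectivities. Let $m^*(N)$ be the least $m$ for which some learner has expected $Q$-loss at most $\delta$ on every table with at most $N$ rows. The target of [5] corresponds to $Q=10$ and $\delta=0.05$.

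Labels are *$\eta$-approximate* if they come from a fixed function $\ell$ with $act(q)/\eta\le\ell(q)\le\eta\cdot act(q)$ for all $q$.

### 3.3 Two entropies of a predicate

Define
$$\kappa_j=\max_\pi H\big(\mathrm{first}_\pi(q_j)\big),\qquad \lambda_j=\min_\mu\ \mathbb E\ln\frac1{\mu(q_j)},$$
where $\pi$ ranges over orders on $X_j$ and $\mu$ over probability distributions on $X_j$. The second quantity is a form of Körner's entropy [11]. Taking $\mu=P_\pi$ shows that $0\le\lambda_j\le\kappa_j\le\ln|X_j|$. Put $\kappa=\sum_j\kappa_j$ and $\lambda=\sum_j\lambda_j$.

In the following examples, $h$ is the binary entropy.

| Random predicate | $\lambda_j$ | $\kappa_j$ |
|---|---|---|
| $A=v$ | $H(v)$ | $H(v)$ |
| $A\le v$ | $0$ | $H(v)$ |
| Uniform interval on $D$ values | at most $2$ | between $\ln(D/2)$ and $\ln D$ |
| IN list including each value independently with probability $p$, as $D\to\infty$ | $\ln(1/p)$ | $h(p)/p$ |

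**THEOREM 1.** *Fix $D$, $\rho>0$, $Q>1$ and $\delta\in(0,1)$. There is a constant $C$ such that the following holds for every $(D,\rho)$-bounded product workload on $d$ attributes and every $N\ge1$, with $\Delta=C\sqrt d\ln(2d)$.*

*(a) If $\ln N\le\lambda-\Delta$, then $m^*(N)=0$.*

*(b) If $\ln N\ge\lambda+\Delta$, then*
$$m^*(N)\ge e^{-\Delta}\min\{N,e^\kappa\}.$$
*This bound also holds for learners that choose their queries adaptively, and for the number of bits in a model built with full access to the table.*

*(c) If every $W_j$ is merge-closed, then*
$$m^*(N)\le e^{\Delta}\min\{N,e^\kappa\}.$$
*Algorithm 1 attains this bound. It also does so from $\eta$-approximate labels when $\eta^2<Q$, with $C$ then depending on $\eta$.*

There are thus three regimes. On small tables, most queries are empty. On intermediate tables, learning has the same exponent as memorizing the table. Beyond $e^\kappa$ rows, the exponent stops growing. We complete the proof in Section 6.2.

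## 4. MODEL CONSTRUCTION

### 4.1 Proposed algorithm: SparseFit

The smallest label among the training queries that contain $x$ indicates how precisely the multiplicity of $x$ must be represented. SparseFit measures each multiplicity in this unit, finds a consistent table that uses the fewest units, and samples from it.

**Algorithm 1** *SparseFit*

Inputs: examples $(q^i,y_i)$ for $i\in[m]$, label accuracy $\eta\ge1$, and $0<\epsilon\le1$.

1. Set $L=\ln(2m|X|)$ and $K=16\eta L/\epsilon^2$.
2. For each $x$ in some training query, set $u(x)=\min\{y_i:x\in q^i\}$. Let $X^+$ consist of those $x$ with $u(x)>0$.
3. Among functions $z\ge0$ supported on $X^+$, minimize $\sum_{x\in X^+}z(x)/u(x)$ subject to $y_i/\eta\le\sum_{x\in q^i}z(x)\le\eta y_i$ for all $i$.
4. Independently for each $x\in X^+$, draw $n(x)\sim\mathrm{Poisson}(Kz(x)/u(x))$.
5. Return $M(q)=\sum_{x\in q\cap X^+}n(x)u(x)/K$.

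The linear program has at most $|X|$ variables and $2m$ label constraints. The model is a list of $T=\sum_xn(x)$ weighted rows.

### 4.2 Accuracy guarantee

**THEOREM 2.** *Let $W$ be any workload, let the table have at most $N$ rows, where $N\ge1$, and let $0<\theta\le1$. Run SparseFit on $m\ge2$ independent queries from $W$ with $\eta$-approximate labels. Put $U=\min\{N,m^\theta Z_\theta(W)\}$. Then $\mathbb ET\le16\eta^2LU/\epsilon^2$, and the expected $(1+\epsilon)\eta^2$-loss is at most*
$$\frac{36\eta^2L^2}{\epsilon^2}\cdot\frac Um .\tag{1}$$

PROOF. *Size of the model.* Define
$$\sigma=\sum_{x:\,w(x)>0}\ \max_{i:\,x\in q^i}\frac{w(x)}{act(q^i)},$$
with an empty maximum equal to zero. If $u(x)=0$, then $w(x)=0$. Hence the restriction of $w$ to $X^+$ is feasible in step 3, and its objective value is at most $\eta\sigma$. Also $\sigma\le N$.

Give each $x$ with $w(x)>0$ an independent exponential variable of rate $w(x)$. Let $\pi$ list these elements in increasing order of their variables, followed by the rest of $X$. If $act(q)>0$, an element $x\in q$ comes first in $q$ with probability $w(x)/act(q)$. Therefore
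$$\sigma\le\mathbb E_\pi\big|\{\mathrm{first}_\pi(q^i):i\in[m]\}\big|.$$
The order is independent of the training queries. Averaging over them gives
$$\mathbb E\sigma\le\max_\pi\sum_x\min\{1,mP_\pi(x)\}\le m^\theta Z_\theta(W).$$
Thus $\mathbb ET\le K\eta U$, as claimed.

*Fit on the training set.* Put $\eta'=(1+\epsilon)\eta$, and say that a model *fits* $q$ if its estimate lies in $[\ell(q)/\eta',\eta'\ell(q)]$. If $y_i=0$, then $M(q^i)=0$, so $M$ fits $q^i$.

Otherwise, given the examples, $KM(q^i)/y_i$ is a sum of independent Poisson variables with coefficients in $[0,1]$. Its mean is at least $K/\eta$. By the Chernoff bounds, it differs from its mean by a factor greater than $1+\epsilon$ with probability at most $2e^{-\epsilon^2K/(8\eta)}\le1/m^2$. So $M$ fits every training query, except with probability $1/m$.

*Generalization.* A sequence $(x_1,i_1),\dots,(x_t,i_t)$ in $X\times[m]$ defines the model
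$$q\mapsto\frac1K\sum_{r\le t}y_{i_r}\mathbf 1[x_r\in q].$$
The returned model has this form with $t=T$. Put $e_t=2(t+1)L/m$.

Fix a sequence with $t\le m/2$ and condition on the examples it names. Its model is then fixed, and at least $m/2$ independent examples remain. The probability that the model fits all of them, yet fails to fit more than an $e_t$ fraction of $W$, is at most $e^{-(t+1)L}$. The sum of these probabilities over all sequences is at most
$$\sum_{t\ge0}(m|X|)^t(2m|X|)^{-t-1}\le1/m.$$
For $t>m/2$ we have $e_t>1$, so nothing needs to be shown.

The expected fraction of queries that $M$ fails to fit is consequently at most $2L(\mathbb ET+1)/m+2/m$. This is bounded by (1), since $L,U\ge1$. A fitted query has q-error at most $\eta\eta'$. □

## 5. COMBINING PREDICATES

Theorem 2 reduces the upper bound to estimating $Z_\theta(W)$, which is a maximum over all orders on a product domain. We replace this maximum by a linear bound that can be applied one attribute at a time.

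### 5.1 Certificates

A *$\theta$-certificate* for $W_j$ is a nonnegative measure $\nu_j$ on the nonempty subsets of $X_j$ such that
$$\nu_j\{q:v\in q\subseteq S\}\ge W_j(v,S)^\theta\qquad\text{for all }v\in S\subseteq X_j.\tag{2}$$
We write $|\nu_j|$ for its total mass.

**LEMMA 1.** *If $W$ is a product workload and each $\nu_j$ is a $\theta$-certificate for $W_j$, then $Z_\theta(W)\le\prod_j|\nu_j|$.*

PROOF. Fix an order $\pi$ on $X$ and an element $x$. For arbitrary nonempty sets $q_j\subseteq X_j$, let $g(q_1,\dots,q_d)$ indicate that $x$ is first in their product.

Fix all arguments except $q_j$. Consider the elements that precede $x$ and satisfy the fixed predicates, and let $S$ be $X_j$ with their $j$-th coordinates removed. As a function of $q_j$, either $g$ is zero or it is the indicator of $x_j\in q_j\subseteq S$. In both cases, (2) gives
$$\|g\|_{L^{1/\theta}(W_j)}\le\int g\,d\nu_j .$$

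Let $G_j=\int g\,d\nu_1\cdots d\nu_j$, a function of $q_{j+1},\dots,q_d$, with $G_0=g$. The measures are nonnegative and $1/\theta\ge1$, so Minkowski's inequality yields
$$\|G_{j-1}\|_{L^{1/\theta}(W_j)}\le\int\|g\|_{L^{1/\theta}(W_j)}\,d\nu_1\cdots d\nu_{j-1}\le G_j .$$
Take $L^{1/\theta}$ norms in the remaining variables and chain these inequalities over $j$. We obtain
$$P_\pi(x)^\theta=\|G_0\|_{L^{1/\theta}(W)}\le G_d=(\nu_1\times\dots\times\nu_d)\{q:\mathrm{first}_\pi(q)=x\}.$$
The sets on the right are disjoint for different $x$. Summing over $x$ proves the lemma. □

### 5.2 Tight certificates for merge-closed predicates

For an exact result, the certificate must have mass no greater than $Z_\theta(W_j)$. Möbius inversion of the one-attribute optimization problem produces a signed measure with this mass that satisfies (2). Merge-closure confines that measure to the support of $W_j$, where it is nonnegative for $\theta$ near one.

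**LEMMA 2.** *Suppose $W_j$ is merge-closed, $|X_j|\le D$, and all nonzero probabilities of $W_j$ are at least $\rho$. Put $s_0=\rho/(D2^D)$. For every $\theta\in[1-s_0,1]$, there is a $\theta$-certificate of mass $Z_\theta(W_j)$.*

PROOF. Let $\mathcal Q$ be the support of $W_j$. For $S\subseteq X_j$, define
$$V_\theta(S)=\max_\pi\sum_{v\in S}\Pr[q_j\subseteq S,\ \mathrm{first}_\pi(q_j)=v]^\theta,$$
where $\pi$ ranges over orders on $S$. Then $V_\theta(X_j)=Z_\theta(W_j)$ and $V_1(S)=\Pr[q_j\subseteq S]$. Placing $v$ first shows that
$$V_\theta(S)\ge W_j(v,S)^\theta+V_\theta(S\setminus\{v\}).\tag{3}$$

Let $S_1,\dots,S_r$ be the maximal members of $\mathcal Q$ contained in $S$. By merge-closure they are disjoint, and each member of $\mathcal Q$ contained in $S$ lies in exactly one of them. The terms for $v\in S_i$ depend only on the order within $S_i$, and all other terms vanish. Hence
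$$V_\theta(S)=\sum_iV_\theta(S_i).\tag{4}$$

Define $\nu$ on $\mathcal Q$, by induction on inclusion, through the equations
$$\sum_{q'\in\mathcal Q,\ q'\subseteq q}\nu(q')=V_\theta(q),$$
and set $\nu=0$ outside $\mathcal Q$. By (4),
$$\nu\{q:q\subseteq S\}=V_\theta(S)\qquad\text{for every }S\subseteq X_j.\tag{5}$$
So the total mass is $Z_\theta(W_j)$. Subtracting (5) for $S\setminus\{v\}$ from (5) for $S$, and applying (3), gives (2).

It remains to prove nonnegativity. Write $s=1-\theta\le1/2$. For $0<t\le1$,
$$0\le t^\theta-t\le s\,t^\theta\ln(1/t)\le\frac{s}{e\theta}\le s.$$
Thus $0\le V_\theta(S)-V_1(S)\le Ds$. Applying inclusion–exclusion to (5), and to the same identity for $W_j$ and $V_1$, gives
$$|\nu(q)-W_j(q)|=\Big|\sum_{S\subseteq q}(-1)^{|q\setminus S|}\big(V_\theta(S)-V_1(S)\big)\Big|\le2^DDs\le\rho .$$
Since $W_j(q)\ge\rho$ on $\mathcal Q$, we conclude that $\nu\ge0$. □

**THEOREM 3.** *For a $(D,\rho)$-bounded product workload with merge-closed predicates, and for $0\le s\le s_0$,*
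$$Z_{1-s}(W)=\prod_jZ_{1-s}(W_j)\le\exp\Big(s\kappa+\frac{s^2d\ln^2(1/\rho)}8\Big).$$

PROOF. Lemmas 1 and 2 show that $Z_{1-s}(W)$ is at most the product. For the reverse inequality, combine optimal orders of the attributes lexicographically. The first element of a product set is then the tuple of its first coordinates, and these are independent.

For any order on $X_j$, let $Y=-\ln P_\pi(\mathrm{first}_\pi(q_j))$. This variable lies in $[0,\ln(1/\rho)]$ and has mean at most $\kappa_j$. Since $\sum_vP_\pi(v)^{1-s}=\mathbb Ee^{sY}$, Hoeffding's lemma gives the stated bound. □

The decomposition (4) also makes $\kappa_j$ easy to compute. We have $\kappa_j=F(X_j)$, where $F(\emptyset)=0$ and
$$F(S)=\max_{v\in S}\Big\{W_j(v,S)\ln\frac1{W_j(v,S)}+F(S\setminus\{v\})\Big\}.$$
For merge-closed $W_j$, the function $F$ splits as in (4), so the recursion needs only one state per predicate in the support.

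### 5.3 IN lists over large domains

The range of $\theta$ in Lemma 2 shrinks as the domain grows. For a common type of IN list, an explicit certificate works for all $\theta$.

**THEOREM 4.** *Consider a product workload in which $q_j$ includes each value independently with probability $p_j\in(0,1)$, conditioned on being nonempty. For all finite domains, $e^\kappa\le\prod_j(e/p_j)$. If $m=e^{\kappa+t}\ge2$ with $t\ge0$, then on every table SparseFit with $\eta$-approximate labels has expected $(1+\epsilon)\eta^2$-loss at most*
$$\frac{36\eta^2L^2}{\epsilon^2}\,e^{-t}\Big(1+\frac td\Big)^d .$$

PROOF. Fix $j$, and write $p=p_j$, $n=|X_j|$ and $a=p/(1-(1-p)^n)$. Then $W_j(v,S)=a(1-p)^{n-|S|}$. Define $p'$ by $1-p'=(1-p)^\theta$. The measure
$$\nu_j(q)=\frac{a^\theta}{p'}\,(p')^{|q|}(1-p')^{n-|q|}\qquad(q\ne\emptyset)$$
satisfies (2) with equality. Summing (2) along any order gives $|\nu_j|=\sum_{i=0}^{n-1}P(i)^\theta$, where $P(i)=a(1-p)^i$.

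Under every order, the position of the first match, counted from zero, has law $P$. This is the law of $G\bmod n$ for a geometric variable $G$. Hence $\kappa_j\le H(G)=h(p)/p\le\ln(e/p)$.

Let $\psi(s)=\ln\sum_iP(i)^{1-s}$ and $\phi=-\ln(1-p)$. Then $\psi(0)=0$ and $\psi'(0)=\kappa_j$. Moreover, $\psi''(s)=\phi^2\,\mathrm{Var}(G'\bmod n)$, where $G'$ is geometric with ratio $e^{-\phi(1-s)}$. The variables $G'\bmod n$ and $\lfloor G'/n\rfloor$ are independent, so
$$\psi''(s)\le\phi^2\,\mathrm{Var}(G')=\frac{\phi^2}{4\sinh^2(\phi(1-s)/2)}\le\frac1{(1-s)^2}.$$
Integrating twice gives $\psi(s)\le s\kappa_j-s-\ln(1-s)$. By Lemma 1,
$$m^{-s}Z_{1-s}(W)\le e^{-s(t+d)}(1-s)^{-d}.$$
Take $s=t/(t+d)$ and apply Theorem 2. □

## 6. OPTIMALITY OF THE TRAINING SIZE

In this section, $W$ is a $(D,\rho)$-bounded product workload, not necessarily merge-closed. Implied constants depend only on $D,\rho,Q,\delta$, and on $\eta$ where approximate labels are used.

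Let $\mu_j$ attain $\lambda_j$. Moving $\mu_j$ toward the point mass at $v$ cannot decrease the objective. Differentiating gives
$$\mathbb E\frac{\mathbf 1[v\in q_j]}{\mu_j(q_j)}\le1\qquad\text{for all }v\in X_j.$$
In particular, $\mu_j(q_j)\ge W_j(q_j)\ge\rho$ on the support. Now take any set of attributes, let $\mu$ be the product of their $\mu_j$, and let $q$ be the product of their predicates. Multiplying the inequalities above shows that, for every tuple $z$ on these attributes and every $u>0$,
$$\Pr[z\in q,\ \mu(q)\le u]\le u.\tag{6}$$

### 6.1 Hard tables

We build a table from blocks of identical rows. One block dominates the answer to a typical query, and no block does so often. Independent random block sizes then force an accurate model to carry information about many blocks.

**THEOREM 5.** *For $0\le k\le d$, put $\kappa'=\sum_{j\le k}\kappa_j$, $\lambda'=\sum_{j>k}\lambda_j$ and $E_k=\kappa'+\lambda'$. There is a family of tables, each with at most $\exp(E_k+O(\sqrt d\ln(2d)))$ rows, with the following property. Suppose a procedure has expected $Q$-loss at most $\delta$ on each table in the family and, for each fixing of its random choices, produces at most $2^B$ different models on the family. Then $B\ge\exp(E_k-O(\sqrt d))$.*

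PROOF. Set
$$\xi=\frac{1-\delta}3,\quad R=2^{\lceil1/\xi\rceil},\quad\Gamma=5Q^2,\quad\gamma=\Gamma^{-R},\quad\alpha=\frac{8d}\gamma,\quad\tau=c\sqrt d .$$
The constant $c$, and another constant $a>1$, are chosen below. Write $q=q'\times q''$, where $q'$ comprises the first $k$ predicates.

*Blocks.* For $j\le k$, choose an order $\pi_j$ attaining $\kappa_j$. Let $f(q)=(\mathrm{first}_{\pi_j}(q_j))_{j\le k}$, and let $P$ be its law. For a tuple $x$ on these attributes, let $r(x)$ be the sum of the positions of its coordinates in the chosen orders.

On the other attributes, draw an infinite independent sequence $z_1,z_2,\dots$ from $\mu=\prod_{j>k}\mu_j$. Define
$$t(q)=\min\{t:z_t\in q''\},\qquad Y(q)=\sum_{t>t(q)}\mathbf 1[z_t\in q'']\Big(\frac{t(q)}t\Big)^a .$$
A product over no attributes is understood as a one-point space. Call a pair $(x,t)$ a *block* if
$$|r(x)-\mathbb Er(f(q))|\le\tau,\qquad\Big|\ln\frac1{P(x)}-\kappa'\Big|\le\tau,\qquad|\ln t-\lambda'|\le2\tau .$$
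There are at most $e^{E_k+3\tau}$ blocks. Call $q$ *good* if $(f(q),t(q))$ is a block and
$$\Big|\ln\frac1{\mu(q'')}-\lambda'\Big|\le\tau,\qquad Y(q)\le\gamma/4.$$
In that case, $(f(q),t(q))$ is its *leading block*.

*Most queries are good.* Each of $r(f(q))$, $\ln(1/P(f(q)))$ and $\ln(1/\mu(q''))$ is a sum of at most $d$ independent bounded terms. The last two have means $\kappa'$ and $\lambda'$. By Chebyshev's inequality, all three are within $\tau$ of their means, except with probability $O(c^{-2})$.

Given $q$, the index $t(q)$ is geometric with mean $1/\mu(q'')$. It is within a factor $e^\tau$ of this mean, except with probability at most $2e^{-\tau}\le2e^{-c}$. Comparing a sum with an integral gives
$$\mathbb E[Y(q)\mid q]\le\frac{\mu(q'')\,\mathbb E[t(q)\mid q]}{a-1}=\frac1{a-1}.$$
For sufficiently large constants $c$ and $a$, a query is therefore good with probability at least $1-\xi$. Fix a sequence $(z_t)$ for which this holds over $q$ alone.

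For a block $b=(x,t)$, let $p_b$ be the probability that $q$ is good with leading block $b$. Independence of $q'$ and $q''$, together with (6), gives
$$p_b\le P(x)\,e^{-\lambda'+\tau}\le e^{-E_k+2\tau}.\tag{7}$$

*The tables.* Give block $b=(x,t)$ a weight $v_b$ proportional to $\alpha^{-r(x)}t^{-a}$, normalized so that the smallest weight is one. The largest is at most $\alpha^{2\tau}e^{4a\tau}$.

Draw independent uniform $J_b\in\{1,\dots,R\}$. For each block, add $\lceil v_b\Gamma^{J_b}\rceil$ copies of the row $(x,z_t)$ to the table. The number of rows is at most
$$2\Gamma^R\alpha^{2\tau}e^{4a\tau}e^{E_k+3\tau}=\exp\big(E_k+O(\sqrt d\ln(2d))\big).$$

Let $q$ be good with leading block $b$. Every value in $q_j$, for $j\le k$, comes no earlier than the corresponding coordinate of $f(q)$. Summing a geometric series in each such coordinate, the total weight of the blocks matching $q$ is at most
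$$v_b(1-1/\alpha)^{-d}(1+Y(q))\le v_b(1+\gamma/4)^2\le v_b(1+\gamma).$$
Rounding up at most doubles a multiplicity, so
$$v_b\Gamma^{J_b}\le act(q)\le2v_b\Gamma^{J_b}+2\gamma v_b\Gamma^R\le4v_b\Gamma^{J_b}.$$
Since $\Gamma>4Q^2$, an estimate with q-error at most $Q$ determines $J_b$.

*Information.* Fix the procedure's random choices. Let $M$ be its model, and let $I_b$ be the mutual information between $J_b$ and $M$, in bits. The $J_b$ are independent, so $\sum_bI_b\le B$.

If $p_b>0$, one can guess $J_b$ by evaluating $M$ on a random query conditioned on being good with leading block $b$. By Fano's inequality, this guess is correct with probability at most $(I_b+1)/\log_2R\le\xi(I_b+1)$. By (7), the average loss over the tables is therefore at least
$$1-\xi-\sum_bp_b\,\xi(I_b+1)\ \ge\ 1-2\xi-\xi Be^{-E_k+2\tau}.$$
The same bound holds after averaging over the procedure's random choices. That average is at most $\delta=1-3\xi$, which forces $B\ge e^{E_k-2\tau}$. □

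### 6.2 Proof of Theorem 1

(a) Let $\mu=\prod_j\mu_j$. By Chebyshev's inequality, there is a constant $c$ such that $\mu(q)\le e^{-\lambda+c\sqrt d}$ with probability at least $1-\delta/2$. By (6) and a union bound over the rows,
$$\Pr[act(q)>0]\le\delta/2+Ne^{-\lambda+c\sqrt d}.$$
This is at most $\delta$ when $C$ is large enough. The constant estimate zero then meets the target.

(b) Write the size bound of Theorem 5 as $e^{E_k+\Delta_0}$, with $\Delta_0=O(\sqrt d\ln(2d))$, and take $\Delta\ge\Delta_0$. The sequence $E_k$ rises from $\lambda$ to $\kappa$ in steps of at most $\ln D$. Choose the largest $k$ with $E_k+\Delta_0\le\ln N$. Then
$$E_k\ge\min\{\ln N,\kappa\}-\Delta_0-\ln D,$$
and Theorem 5 gives the bound on bits.

On these tables, an exact label has $O(d)$ bits. Fix a learner's random choices, including any random training queries. Its model is then determined by its $m$ labels, even if it chooses queries adaptively. Theorem 5 applies with $B=O(md)$, and enlarging $C$ absorbs the factor $O(d)$.

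(c) Put $\epsilon=\min\{1,Q/\eta^2-1\}$, where $\eta=1$ for exact labels. Take $m=\lfloor e^\Delta\min\{N,e^\kappa\}\rfloor$, so that $L=O(Cd)$.

If $N\le e^\kappa$, then $U/m\le2e^{-\Delta}$ in Theorem 2. Otherwise, apply Theorem 3 with $s=s_0/\sqrt d$ to obtain
$$U/m\le m^{-s}Z_{1-s}(W)=O\big((2d)^{-s_0C}\big).$$
In both cases, (1) is $O(C^2d^2(2d)^{-s_0C})$. For a sufficiently large constant $C$, this is at most $\delta$ for every $d\ge1$. □

### 6.3 Practical considerations

Theorem 1 concerns the worst table. A particular table can be much easier, and an iterative procedure such as that of [5] can exploit this. The constant $C$ also depends poorly on $D$ and $\rho$. The theorem identifies an exponent, while Theorems 2 and 4 give explicit bounds for a given $d$.

The upper bound tolerates limited dependence between predicates. If $W'\le\Lambda W$ pointwise, then $Z_\theta(W')\le\Lambda Z_\theta(W)$. For $W$ as in Theorem 3 and $\ln\Lambda=o(d)$, letting $s$ tend to zero slowly shows that $e^{\kappa+o(d)}$ examples suffice for $W'$. We do not determine the exponent for workloads that depend on the table, such as the seed-row generator in the experiments of [5].

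Merge-closure can fail for IN lists of bounded length and ranges of bounded width. Mixing in any positive amount of the uniform distribution on nonempty sets restores it, but changes the workload. Whether Theorem 1(c) holds without closure remains open.

Certificates alone cannot settle that question. For the uniform predicate $A\ne v$ on $\mathbb Z_3$, consider the three events $\{i\in q,\ i+1\notin q\}$. They are disjoint and each has probability $1/3$. Every certificate thus has mass at least $3^{1-\theta}$, although $\kappa_j=h(1/3)<\ln3$.

## 7. RELATED WORK

Our question comes from Dutt et al. [5], whose analysis compares an iterative training schedule with the unknown optimal training size. Hu et al. [9] established learnability of selectivity functions under additive loss. Later work treats fitting a small distribution to observed selectivities [1], generalization to other workloads [18], model size for additive error [19], and online regret under squared and absolute loss [17]. These results do not give the exponent for percentile q-error.

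The closest combinatorial result is the decision list compression theorem of Lovett, Wu and Zhang [14]. Under the uniform distribution, they show that $(2+\frac1d\log\frac1\delta)^{O(d)}$ rules of a width-$d$ decision list supply the first match on all but a $\delta$ fraction of inputs. Their bound is optimal up to the constant in the exponent. An order on rows is a monotone decision list with one literal per attribute, so their theorem applies to uniformly random IN lists. Their class of lists is more general than ours. For orders on product domains, Theorem 3 gives an exact extremal value for arbitrary merge-closed predicate distributions. The change from $p$ to $p'$ in Theorem 4 is related to the boosting lemma of Goemans and Vondrák [8].

Brakensiek and Guruswami [3] characterize, through chain length and up to polylogarithmic factors, the size of weighted sparsifiers that preserve every query in a family. For unrestricted IN lists, preserving every query can require all of $X$. Their lower bound uses geometrically separated weights along an order, and Theorem 5 builds on that idea.

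Several tools are borrowed. Theorem 2 combines sensitivity sampling [12], exponential ranks [4] and sample compression [13]. The Minkowski argument in Lemma 1 follows the usual tensorization of hypercontractive inequalities [2]. Merge-closed families are building sets [16] without the requirement that singletons be present. Möbius inversion appears in the theory of random orders [7], and its vanishing on disconnected sets is familiar from graph-restricted games [15]. To our knowledge, the use of this inversion to obtain tight certificates, the product formula of Theorem 3, and the resulting training-size exponent are new.

## 8. CONCLUSION

For bounded product workloads with merge-closed predicates, the worst-case exponent of the training size can be computed one attribute at a time, although the table may correlate the attributes arbitrarily. On large tables, each predicate contributes a factor $e^{\kappa_j}$, up to a total correction that is subexponential in $d$. A looser fixed accuracy target does not lower this exponent, and neither does adaptive query selection. Labels accurate to a fixed factor below $\sqrt Q$ do not raise it. Removing the closure assumption is the main remaining problem.
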